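\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Qed}{\mathbf{qed}}
\newcommand{\Elim}{\mathbf{elim}}
\newcommand{\Lem}{\mathbf{lem}}
\newcommand{\Ctx}{\mathbf{ctx}}

\title{Lower bounds for dynamic proofs without interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rebola-Pardo recently replaced interference in SAT proofs by contexts, which are loop-free programs in the style of dynamic logic. The resulting calculus simulates DSR, and hence extended resolution, but the simulation derives the whole formula again in every context it opens. We ask whether cleverer contexts avoid this cost. For the calculus over clauses and cubes, we show that a refutation with at most $N$ symbols and unit propagation checks yields a resolution refutation of size $N^{O(\sqrt q+\log N)}$, where $q\le N$ measures the work of moving constraints into contexts. Hence, if a refutation of a Tseitin formula on an expander has polynomially many symbols and checks, it has $\Omega(n^2/\log^2 n)$ of each, even with new variables. The exponent is optimal, and DSR needs only $O(n\log n)$ symbols. A frame rule closes this gap without bringing back interference. For entailments between dynamic formulas we prove exponential lower bounds, one of which we extend to proofs with the frame rule.
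\end{abstract}

\section{Introduction}

The formats in which SAT solvers certify unsatisfiability have grown from resolution to DRAT~\cite{WHH}, substitution redundancy (DSR)~\cite{BT} and its weak variant WSR~\cite{RP23}. These three systems simulate extended resolution. They are also subject to \emph{interference}: the validity of a step depends on the entire current formula, and an extra clause can destroy it. Rebola-Pardo~\cite{RP25} showed how to do without interference. In the proofs of that paper, which we call \emph{dynamic proofs}, a clause is asserted to hold after running a program, its \emph{context}. Everything derived is then a consequence of the premises, and yet all DSR and WSR refutations can be translated.

The translation has a visible cost. Each redundancy step opens a context, and each clause of the current formula is derived again inside it, whether or not the step touches that clause. In~\cite{RP25} this growth is put down to formatting. One may also hope to avoid it altogether, because dynamic proofs have freedoms that the translation never uses. They can leave a context and come back, send a clause across several contexts at once, pack many clauses into one constraint by nondeterministic choice, and recover clauses from tests.

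In this work we show that, in the worst case, these freedoms save at most logarithmic factors in the number of checks. We consider the calculus of~\cite{RP25} over clauses and cubes, with unit propagation as conflict detection and with no restriction on new variables or on programs. Let $N$ bound both the number of symbols and the number of unit propagation checks.
\begin{itemize}
\item Every dynamic refutation yields a resolution refutation of size $N^{O(\sqrt q+\log N)}$. The parameter $q$ exceeds neither the number of symbols nor the number of checks (Theorem~\ref{thm:main}).
\item When $N$ is polynomial, Tseitin formulas on cubic expanders require $\Omega(n^2/\log^2n)$ symbols and as many checks. With high probability, so do random 3-CNFs of constant density. For fixed $0<\alpha<1$, refutations with $n^{2-\alpha}$ symbols require $2^{\Omega(n^{\alpha/2})}$ checks (Corollary~\ref{cor:main}). The Tseitin formulas have DSR refutations with $O(n\log n)$ symbols and dynamic refutations with $O(n^2)$ checks.
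\item For some dynamic constraints $\Phi$ of linear size, deriving that $\Phi$ still holds after assigning an unrelated variable requires size $2^n$ (Theorem~\ref{thm:entail}).
\end{itemize}
These bounds concern this particular calculus, and not interference-free reasoning as such. Section~\ref{sec:frames} identifies a rule whose addition removes the gap on Tseitin formulas.

We know of no earlier superlinear bound on the number of steps needed to refute linear-size 3-CNFs in a clausal system that simulates extended resolution. The exponential lower bounds for redundancy systems in~\cite{BT,YH,Yolcu} forbid new variables, and the classical bounds for extended Frege are quadratic in symbols but only linear in steps~\cite{Buss}. Recent results on eliminating substitution steps~\cite{Chi} and parameterized lemmas~\cite{BBH} are simulations, and so bound overheads from above.

Our method is borrowed from one-tape Turing machines. Hennie proved quadratic time bounds by finding a tape boundary with a short crossing sequence~\cite{Hennie}, and Paterson used such boundaries to simulate time $T$ in space $O(\sqrt T)$~\cite{Paterson}. Here the tree of contexts is the tape, the constraints that enter a context are its crossing sequence, and resolution is the simulating machine.

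\section{Preliminaries}

Our notation mostly follows~\cite{RP25}. Sizes count symbols, with one symbol for each occurrence of a variable. Logarithms are binary.

\subsection{Constraints and split trees}

Literals include $\top$ and $\bot$. A \emph{static constraint} is a clause or a cube, regarded as a set of literals, and $\ol C$ is the negation of $C$. We identify the empty clause with $\bot$ and the empty cube with $\top$. A \emph{substitution} $\sigma$ sends finitely many variables to literals and fixes the rest. Applying it to $C$ gives $C|_\sigma$.

\emph{Unit propagation} over a set $G$ of static constraints derives $\top$, all literals of the cubes in $G$, and any literal of a clause in $G$ whose other literals have their complements derived. We call $G$ \emph{conflicting} if two complementary literals are derived. The following facts are immediate from the definition.
\begin{description}
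\item[(U1)] Supersets of conflicting sets are conflicting. An unsatisfiable set consisting of cubes and at most one clause is conflicting.
\item[(U2)] If $G$ is conflicting, then so is $G|_\sigma$.
\item[(U3)] A conflicting set over $N$ variables has a conflicting subset with at most $N+1$ members.
\end{description}

A \emph{split tree} is a binary tree whose inner nodes \emph{query} static constraints. At a query $T$, the positive answer \emph{asserts} $T$ and the negative answer asserts $\ol T$. Given a CNF formula $F$, a set $A$ of assertions is \emph{closed} if $F\cup A$ is conflicting. A leaf is closed if the assertions on its branch are. The next lemma is the lowest case of Kraj\'\i\v cek's trade between tree-likeness and depth~\cite{Kra}.

\begin{lemma}\label{lem:tree}
Suppose that a split tree has $S$ leaves, all closed, and that it and $F$ together use at most $N$ variables. Then $F$ has a resolution refutation with $O(SN)$ steps.
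\end{lemma}
\begin{proof}
At each query, one edge asserts a cube and the other a clause. Let $K_x$ be the conjunction of the cubes on the cube edges above the node $x$. We visit the tree depth first, taking cube edges first, and derive a subclause of $\ol{K_x}$ whenever $K_x$ is satisfiable. For an inner node there is nothing to do, since its clause child has the same $K_x$.

Let $x$ be a leaf, and let $C$ be a clause asserted at a query $y$ above it. If $K_y\wedge\ol C$ is unsatisfiable, then $C$ is tautological or contains a literal of $K_x$, and is useless for propagation from $K_x$. Otherwise we have already derived a subclause of $\ol{K_y}\vee C$, which can replace $C$ in any propagation from $K_x$. So $K_x$, $F$ and the clauses derived so far are conflicting. Resolving backwards along the propagation gives a subclause of $\ol{K_x}$ in at most $N$ steps. At the root we obtain the empty clause. Variables outside $F$ are removed by a restriction.
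\end{proof}

\subsection{Dynamic proofs}

A \emph{program} is a list of \emph{items}, and $\nil$ is the empty program. An item is an assignment $\langle\sigma\rangle$, a test $T?$, a choice $\varepsilon_1\sqcup\varepsilon_0$, or a branch $\nabla(T:\varepsilon_1\parallel\varepsilon_0)$. Here $T$ is a static constraint and $\varepsilon_1,\varepsilon_0$ are programs.

We describe programs through their \emph{paths}. An assignment or a test is its own only path. A path of a choice is a path of either alternative. A path of a branch is $T?$ followed by a path of $\varepsilon_1$, or $\ol T?$ followed by a path of $\varepsilon_0$. A path of a program selects a path of each item, and so can be restricted to any prefix of the program. We write $\#\varepsilon$ for the number of paths of $\varepsilon$, counted with multiplicity. Thus $\#(\varepsilon\delta)=\#\varepsilon\cdot\#\delta$.

For a path $p$, let $C|_p$ be the result of applying the assignments of $p$ to $C$, from last to first. The \emph{guard} $g(p)$ contains $T|_{p'}$ for every test $T?$ on $p$, where $p'$ is the part of $p$ before that test. Then
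\[
C|_{rp}=(C|_p)|_r,\qquad g(rp)=g(r)\cup g(p)|_r .
\]
A \emph{dynamic constraint} $\varepsilon.C$ holds under an assignment $I$ if $I\models C|_p$ for all paths $p$ of $\varepsilon$ with $I\models g(p)$. We identify $\nil.C$ with $C$. A \emph{dynamic formula} $\Gamma$ is a finite set of dynamic constraints. Its static members form $\Gamma{\downarrow}$, and $\Gamma@\varepsilon=\{\Phi:\varepsilon.\Phi\in\Gamma\}$. Entailment is preserved under prefixes: $\Gamma\models\Delta$ implies $\varepsilon.\Gamma\models\varepsilon.\Delta$. This law is called \emph{necessitation}.

Proofs rely on two sound procedures, each of which makes a number of calls to unit propagation. We refer to these calls as \emph{checks}.
\begin{itemize}
\item An \emph{introduction} of $\varepsilon.C$ from a static set $G$ checks, for each path $p$ of $\varepsilon$, that $G\cup g(p)\cup\{\ol{C|_p}\}$ is conflicting. It makes $\#\varepsilon$ checks.
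\item An \emph{elimination} of a static $C$ from $\Gamma$ uses a split tree over the variables of $\Gamma$. At each leaf, with assertions $B$, it checks that
\[
B\cup\{\ol C\}\cup\{D|_p:\ \delta.D\in\Gamma,\ p\text{ is a path of }\delta,\ g(p)\subseteq B\}
\]
is conflicting. It makes one check per leaf.
\end{itemize}
Introductions are what the necessity rules of~\cite{RP25} compute.\footnote{We correct two slips in the printed definitions, as soundness requires. A substitution pushed through a test must also apply to the rest of the program, and the goals removed by $\Ctx$ must retain their prefix.} The possibility rules, applied in any order, produce an elimination. We let the prover choose any split tree, which only strengthens the lower bounds.

The judgement $\pi:\Gamma\vdash\Delta$, with \emph{database} $\Gamma$ and \emph{goals} $\Delta$, is defined as follows.
\begin{itemize}
\item $\Qed:\Gamma\vdash\Delta$ if every goal has an introduction from $\Gamma{\downarrow}$.
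\item $\Elim\,\pi:\Gamma\vdash\Delta$ if every static goal has an elimination from $\Gamma$, and $\pi:\Gamma\cup\Delta{\downarrow}\vdash\Delta\setminus\Delta{\downarrow}$.
\item $(\Lem\ \Theta,\rho)\,\pi:\Gamma\vdash\Delta$ if $\rho:\Gamma\vdash\Theta$ and $\pi:\Gamma\cup\Theta\vdash\Delta\setminus\Theta$.
\item $(\Ctx\ \varepsilon,\rho)\,\pi:\Gamma\vdash\Delta$ if $\rho:\Gamma@\varepsilon\vdash\Delta@\varepsilon$ and $\pi:\Gamma\cup\Delta'\vdash\Delta\setminus\Delta'$, where $\Delta'=\varepsilon.(\Delta@\varepsilon)$.
\end{itemize}
A \emph{dynamic refutation} of $F$ is a proof $\pi:F\vdash\{\bot\}$. Its size is written $|\pi|$.

No superlinear bound can hold for size alone. If $F$ is unsatisfiable over $x_1,\dots,x_n$ and $\varepsilon$ lists the branches $\nabla(x_i:\nil\parallel\nil)$, then $(\Lem\ \{\varepsilon.\bot\},\Qed)\,\Elim\,\Qed$ refutes $F$ in size $O(n)$, with exponentially many checks. We therefore keep track of both resources.

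\subsection{Untouched clauses as a burden}\label{sec:tseitin}

A clause $C$ is \emph{substitution-redundant} over $G$ upon $\sigma$ if $C|_\sigma$ is tautological and $G\cup\{\ol C,\ol{D|_\sigma}\}$ is conflicting for every $D\in G$. A DSR refutation may add such clauses until the formula is conflicting. Put $G'=G\cup\{C\}$ and $\varepsilon=\nabla(\ol C:\langle\sigma\rangle\parallel\nil)$. The translation in~\cite{RP25} turns a dynamic refutation $\rho$ of $G'$ into the refutation
\begin{equation}\label{eq:trans}
\bigl(\Lem\ \{\varepsilon.\bot\},\ (\Lem\ \varepsilon.G',\Qed)\,(\Ctx\ \varepsilon,\rho)\,\Qed\bigr)\ \Elim\ \Qed
\end{equation}
of $G$. This adds two checks for each clause of $G'$ and two for the elimination. So $\ell$ DSR steps on $m$ clauses become $O(\ell(\ell+m))$ checks.

Fix a family of connected cubic expanders. For the graph on $n$ vertices, the Tseitin formula $\mathrm{Ts}_n$ has a variable $x_e$ for each edge. For each vertex it has four clauses prescribing the parity of the incident edges, and the prescribed parities have odd sum. It requires resolution refutations of size $2^{\Omega(n)}$~\cite{U87,BW}. Flipping the edges of a cycle is a symmetry of $\mathrm{Ts}_n$. This is a well-known source of short proofs~\cite{U99,BT}, and we record the resulting bounds.

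\begin{proposition}\label{prop:upper}
$\mathrm{Ts}_n$ has a DSR refutation of size $O(n\log n)$ without new variables. It has a dynamic refutation of size $O(n^2\log n)$ with $O(n^2)$ checks.
\end{proposition}
\begin{proof}
Take a breadth-first spanning tree, which has depth $O(\log n)$. Each edge $e$ outside the tree closes a cycle of length $O(\log n)$. Let $\sigma_e$ send $x_e$ to $\bot$ and negate the other variables of this cycle. We add the clauses $\neg x_e$ one at a time, upon $\sigma_e$.

The units added earlier are fixed by $\sigma_e$. For a Tseitin clause $D$, flipping the whole cycle gives a Tseitin clause $D'$, and $D|_{\sigma_e}$ is $D'$ with $x_e$ set to true. Hence $\{D',x_e,\ol{D|_{\sigma_e}}\}$ is conflicting, and the step is valid. Once all these units are present, propagation from the leaves of the tree reaches a conflict. The second statement follows from~\eqref{eq:trans}.
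\end{proof}

Each of these steps changes $O(\log n)$ clauses, so nearly all checks of the dynamic refutation are spent on carrying untouched clauses into the next context. We will see that every dynamic refutation of $\mathrm{Ts}_n$ bears a comparable cost.

\section{Dynamic proofs as walks on a tree}

In this section we replace the nested syntax of a proof by a list of events on a tree, and measure how much information passes through each node.

\subsection{Events}

Fix $\pi:\Gamma\vdash\Delta$. We regard programs as \emph{nodes} of a tree with root $\nil$, ordered by the prefix relation $\preceq$. The \emph{location} of an instruction is the concatenation of the programs of all $\Ctx$ instructions whose subproofs contain it.

Whenever a goal $\varepsilon.C$ is introduced or eliminated at location $u$, we record an \emph{event} with \emph{source} $u$, \emph{target} $u\varepsilon$ and \emph{fact} $C$. Events are numbered in the order in which they occur. Event $t$ has source $u_t$, target $v_t$ and fact $C_t$, and $|t|$ denotes the size of its goal. For an elimination, $u_t=v_t$.

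\begin{lemma}\label{lem:events}
\begin{enumerate}
\item For each $\varepsilon.C\in\Delta$, some event has target $\varepsilon$ and fact $C$.
\item If $\delta.D$ is in the database used by event $t$, then either $u_t\delta.D\in\Gamma$, or some event $s<t$ has target $u_t\delta$ and fact $D$.
\item $\Gamma\models v_t.C_t$ for every event $t$.
\item Distinct events stem from distinct occurrences of constraints in $\Delta$ or in the $\Lem$ instructions of $\pi$. The goal of an event is that constraint with a prefix of its context removed.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on proof terms, a subproof at location $u$ produces, for each of its goals $\varepsilon.C$, an event with target $u\varepsilon$ and fact $C$. This gives (1). It also gives (2), since a constraint is added to a database only after it has been established as a goal. Statement (3) follows from (2) by induction on $t$, using necessitation. For (4), observe that only $\Lem$ creates goals, and that every instruction discharges a goal or passes it to at most one subterm.
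\end{proof}

\subsection{What crosses a node}

An event $t$ \emph{enters} the node $v$ if $u_t\prec v\preceq v_t$. It is then an introduction. Writing $v_t=v\delta$, we call $\delta.C_t$ its \emph{residue} at $v$. The residues are all that the proof knows at and below $v$, however often it returns there.

\begin{lemma}\label{lem:local}
Let $v\neq\nil$ be a node that is not a prefix of any context in $\Gamma$. If $v_t=v\delta$, then the residues at $v$ of the events $s\le t$ that enter $v$ entail $\delta.C_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. The claim is trivial if $t$ enters $v$. Otherwise $u_t=v\eta$ and $\delta=\eta\varepsilon$, and the database used by $t$ entails $\varepsilon.C_t$. By Lemma~\ref{lem:events}(2), each member $\zeta.D$ of this database comes from an earlier event with target $v\eta\zeta$. By induction, the residues entail $\eta\zeta.D$. By necessitation they entail $\eta\varepsilon.C_t$.
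\end{proof}

From here to the end of Section~\ref{sec:sim}, $\pi$ is a refutation of a CNF formula $F$, and $N\ge2$ is at least $|F|+|\pi|$ and at least the number of checks. In particular there are at most $N$ events and $N$ variables, and every target has size less than $N$.

The \emph{traffic} of $\pi$ is
\[
q=\sum_t\min\{\#\varepsilon_t,\ |t|\},
\]
where $t$ ranges over the introductions whose goal $\varepsilon_t.C_t$ has a nonempty context. Clearly $q$ is at most the number of checks, and $q\le|\pi|$ by Lemma~\ref{lem:events}(4). Static lemmas and eliminations do not contribute to $q$.

The \emph{load} of a node $v$ is
\[
L(v)=\sum_{t\text{ enters }v}\min\{\#\delta_{t,v}\cdot\log N,\ |t|\},
\]
where $\delta_{t,v}.C_t$ is the residue of $t$ at $v$. An edge from $v$ to $v\lambda$ is \emph{forking} if the item $\lambda$ is a choice or a branch. A single event can enter many nodes, but it pays for each forking edge on the way.

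\begin{lemma}\label{lem:load}
If $w_1\prec\dots\prec w_m$ and there is a forking edge between any two consecutive nodes in this list, then $\sum_iL(w_i)\le2q\log N$.
\end{lemma}
\begin{proof}
An event $t$ enters a consecutive block of the $w_i$. Along this block, the number of paths of its residue starts from at most $\#\varepsilon_t\le N$ and at least halves at each step. These numbers therefore sum to at most $2\#\varepsilon_t$, and the block has at most $1+\log N\le2\log N$ members. So $t$ contributes at most $2\log N\cdot\min\{\#\varepsilon_t,|t|\}$.
\end{proof}

\section{A square-root simulation by resolution}\label{sec:sim}

We build a split tree for $F$ that looks for the earliest false fact of $\pi$. The search moves down through the contexts, at a polynomial cost in each round. When it reaches a node of small load, it finishes by exhaustive search.

Long stretches of tests and assignments need care, because the load bound does not limit their length. We cross them in a single round by a heavy-path decomposition~\cite{ST}. The prefixes of targets form a tree with at most $N^2$ nodes. At each inner node, mark as \emph{preferred} one edge leading to a largest subtree. Any other edge at least halves the subtree, so a downward path has at most $2\log N$ non-preferred edges. An edge is \emph{plain} if it is preferred and not forking. The \emph{plain line} of $v$ consists of $v$ and the nodes reached from it by plain edges. A path of $v$ extends uniquely to each node on this line.

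\subsection{Searching for the earliest false fact}

An \emph{instance} is a pair $(t,r)$ of an event $t$ and a path $r$ of $v_t$. Let $A$ be a set of assertions.
\begin{itemize}
\item $A$ \emph{exposes} $(t,r)$ if $g(r)\cup\{\ol{C_t|_r}\}\subseteq A$.
\item $A$ \emph{clears} $(t,r)$ if $C_t|_r\in A$, or $\ol T\in A$ for some $T\in g(r)$.
\end{itemize}
A set that both exposes and clears an instance is closed, by (U1). We say that $A$ \emph{isolates} $(t,r)$ if it exposes $(t,r)$ and the following hold for all events $s<t$.
\begin{description}
\item[(I1)] If $v_s\preceq v_t$, then $C_s|_{r'}\in A$, where $r'$ is the restriction of $r$ to $v_s$.
\item[(I2)] If $v_s\neq v_t$ lies on the plain line of $v_t$, then $A$ clears $(s,r')$, where $r'$ is the extension of $r$ to $v_s$.
\end{description}
All these properties persist when $A$ grows. In the lemmas below, a split tree \emph{below} $A$ is one whose assertions are added to $A$.

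\begin{lemma}\label{lem:isolate}
If $A$ exposes $(t,r)$, there is a split tree below $A$ with at most $(N+1)^3$ leaves such that each leaf has events $t_2\le t_1\le t$ with these properties:
\begin{enumerate}
\item $v_{t_1}\preceq v_t$, and $(t_1,r_1)$ is exposed, where $r_1$ is the restriction of $r$;
\item $v_{t_2}$ lies on the plain line of $v_{t_1}$, and some instance of $t_2$ is isolated.
\end{enumerate}
\end{lemma}
\begin{proof}
We make three sequences of queries. Each stops at its first negative answer and has at most $N+1$ outcomes.

First, go through the events $s<t$ with $v_s\preceq v_t$ in increasing order, and query $C_s|_{r'}$ for the restriction $r'$ of $r$. Let $t_1$ be the event at which we stop, or $t$ if all answers are positive. Since $g(r_1)\subseteq g(r)$, the instance $(t_1,r_1)$ is exposed, and it satisfies (I1).

Second, extend $r_1$ down the plain line of $v_{t_1}$, querying each new member of the guard. Let $w$ be the last node before the negative answer, or the end of the line if there is none. The guard up to $w$ is now asserted.

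Third, go through the events $s<t_1$ with $v_{t_1}\prec v_s\preceq w$ in increasing order, and query $C_s|_{r'}$ for the extension $r'$ of $r_1$. Let $t_2$ be the event at which we stop, or $t_1$ if all answers are positive. The corresponding instance of $t_2$ is exposed. Condition (I1) holds by the first and third sequences. Condition (I2) holds by the third sequence for targets up to $w$, and by the negative answer in the second sequence for targets beyond $w$.
\end{proof}

\begin{lemma}\label{lem:intro}
Let $A$ isolate $(t,r)$. Let $s\le t$ be an introduction with $u_s\preceq v_t$, and let $r'$ be a path of $v_s$ whose restriction to $u_s$ agrees with that of $r$. If $A$ exposes $(s,r')$, then $A$ is closed.
\end{lemma}
\begin{proof}
Write $r'=r_0p$, where $r_0$ is the common restriction to $u_s$. Let $G$ be the static database used by $s$. The check for $p$ and (U2) show that
\[
G|_{r_0}\cup g(p)|_{r_0}\cup\{\ol{C_s|_{r'}}\}
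\]
is conflicting. The last two parts lie in $A$, because $(s,r')$ is exposed. By Lemma~\ref{lem:events}(2), a member of $G$ is either a clause of $F$, in which case $r_0$ is empty, or the fact of an event before $s$ with target $u_s$. So $G|_{r_0}\subseteq F\cup A$ by (I1).
\end{proof}

\begin{lemma}\label{lem:descend}
If $A$ isolates $(t,r)$, there is a split tree below $A$ with $N^{O(1)}$ leaves, each of which is closed or isolates an instance of some event $t'$ such that $v_t\prec v_{t'}$ and some edge between $v_t$ and $v_{t'}$ is not plain.
\end{lemma}
\begin{proof}
If $t$ is an introduction, then $A$ is closed by Lemma~\ref{lem:intro}. Suppose that $t$ is an elimination. Copy its split tree, which has at most $N$ leaves, replacing each query $T$ by $T|_r$.

Consider a leaf whose original assertions are $B$. By (U3), there are at most $N+1$ pairs of a database member $\delta.D$ and a path $p$ of $\delta$ with $g(p)\subseteq B$, such that the constraints $D|_p$ together with $B\cup\{\ol{C_t}\}$ are conflicting. Members that come from $F$ occur only when $r$ is empty, and need no query. For the other pairs, query the constraints $D|_{rp}$ in turn. If all answers are positive, the leaf is closed by (U2).

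At the first negative answer, Lemma~\ref{lem:events}(2) gives an event $s<t$ with target $v_t\delta$ and fact $D$. The instance $(s,rp)$ is exposed, since $g(rp)\subseteq g(r)\cup B|_r$. Apply Lemma~\ref{lem:isolate} to it, obtaining $t_2\le t_1<t$ at each leaf.

Both $v_{t_1}$ and $v_t$ are prefixes of $v_t\delta$, so they are comparable. If $v_{t_1}\preceq v_t$, or if $v_{t_1}$ lies on the plain line of $v_t$, then $r_1$ is the restriction or the extension of $r$. In these cases $A$ clears the exposed instance $(t_1,r_1)$, by (I1) or (I2), and the leaf is closed. In the remaining case $v_t\prec v_{t_1}\preceq v_{t_2}$, with a non-plain edge between $v_t$ and $v_{t_1}$, and we take $t'=t_2$.
\end{proof}

\subsection{Finishing at a node of small load}

By Lemma~\ref{lem:local}, a false fact at $v$ contradicts the residues at $v$. If the load is small, we can afford to verify every residue by asserting literals.

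\begin{lemma}\label{lem:finish}
If $A$ isolates $(t,r)$ and $v=v_t$ is not the root, there is a split tree below $A$ with $N^{O(1)}2^{O(L(v))}$ leaves, all closed.
\end{lemma}
\begin{proof}
Let $\sigma$ be the substitution with $C|_\sigma=C|_r$ for all $C$. Let $E$ be the set of events $s\le t$ that enter $v$, and write $\delta_s.C_s$ for their residues. Call $s\in E$ \emph{short} if its contribution to $L(v)$ is $|s|$. Our aim is that, at every leaf not yet closed, the asserted cubes entail
\begin{equation}\label{eq:aim}
\bigwedge g(p)|_r\ \to\ C_s|_{rp}
\qquad\text{for all $s\in E$ and all paths $p$ of $\delta_s$.}
\end{equation}
Note that a leaf asserting all of $g(p)|_r$ and $\ol{C_s|_{rp}}$ exposes $(s,rp)$, and is closed by Lemma~\ref{lem:intro}.

First query $\sigma(x)$ for every variable $x$ written in the goal of a short event. This has at most $2^{L(v)}$ outcomes. Contradictory answers close the leaf. Other answers determine the truth value of every constraint in~\eqref{eq:aim} for short $s$. If they falsify one of these implications, query the members of $g(p)|_r$ and then $\ol{C_s|_{rp}}$, stopping at a negative answer. A negative answer closes the leaf by (U1), and positive answers throughout close it by the preceding note. This takes at most $N+2$ leaves. If no such implication is falsified, then~\eqref{eq:aim} holds for all short events.

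The other events give at most $L(v)/\log N$ pairs $(s,p)$. For each pair, make the same sequence of queries. Positive answers throughout close the leaf. A negative answer asserts a constraint that entails the implication for $(s,p)$. If that constraint is a clause, query its literals until an answer is positive; if none is, the leaf is closed by (U1). In every outcome that remains, an asserted cube entails the implication. Each pair has $N^{O(1)}$ outcomes, so all pairs together have $2^{O(L(v))}$.

Finally, if the assertion $\ol{C_t|_r}$ is a clause, query its literals in the same way. At any remaining leaf, the asserted cubes entail $\ol{C_t|_\sigma}$. By~\eqref{eq:aim}, they also entail $\langle\sigma\rangle\delta_s.C_s$ for all $s\in E$, and hence $C_t|_\sigma$ by Lemma~\ref{lem:local} and necessitation. They are therefore unsatisfiable, and the leaf is closed by (U1).
\end{proof}

\subsection{Long dynamic refutations}

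It remains to balance the number of rounds against the cost of finishing.

\begin{theorem}\label{thm:main}
Let $\pi$ be a dynamic refutation of a CNF formula $F$ with traffic $q$. Let $N\ge2$ be at least $|F|+|\pi|$ and at least the number of checks in $\pi$.
\begin{enumerate}
\item $F$ has a resolution refutation of size $N^{O(\sqrt q+\log N)}$.
\item If in every target at most $d$ items are choices or branches, then $F$ has a resolution refutation of size $N^{O(d+\log N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:events}(1), some event has target $\nil$ and fact $\bot$. Its only instance is exposed by $\{\top\}$, and asserting $\top$ has no effect on which leaves are closed. Apply Lemma~\ref{lem:isolate}, so that every leaf isolates an instance.

Put $k=\sqrt q\log N$. Consider a leaf that is not closed, with its isolated instance $(t,r)$. If $v_t\ne\nil$ and $L(v_t)\le k$, finish by Lemma~\ref{lem:finish}. Otherwise apply Lemma~\ref{lem:descend}, and repeat at the new leaves. The process ends, because the target becomes longer in each round.

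On any branch, let $w_1\prec\dots\prec w_m$ be the targets at which Lemma~\ref{lem:descend} is applied. Each gap between consecutive $w_i$ contains a non-plain edge. At most $2\log N$ gaps contain a non-preferred edge, and every other gap contains a forking edge. The lower ends of the latter gaps are not the root, so their loads exceed $k$, and they are separated by forking edges. By Lemma~\ref{lem:load} there are at most $2\sqrt q$ of them. (If $q=0$, all loads vanish and there are none.) Hence
\[
m\le1+2\log N+2\sqrt q .
\]
The whole tree has $N^{O(1+m)}2^{O(k)}=N^{O(\sqrt q+\log N)}$ leaves, and Lemma~\ref{lem:tree} gives (1).

For (2), never use Lemma~\ref{lem:finish}. The same count of gaps gives $m\le1+2\log N+d$.
\end{proof}

Part (2) shows that contexts built from tests and assignments alone give at most a quasipolynomial speed-up over resolution, however deeply they are nested. Part (1) gives our lower bounds.

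\begin{corollary}\label{cor:main}
Let $F_n$ be CNF formulas of size $O(n)$ that require resolution refutations of size $2^{\Omega(n)}$. There is $\gamma>0$ such that, for large $n$, every dynamic refutation of $F_n$ with $\log N\le\gamma\sqrt n$ has traffic
\[
q\ge\gamma\,n^2/\log^2N .
\]
In particular:
\begin{enumerate}
\item refutations of polynomial size make $\Omega(n^2/\log^2n)$ checks;
\item refutations with polynomially many checks have size $\Omega(n^2/\log^2n)$;
\item for fixed $0<\alpha<1$, refutations of size at most $n^{2-\alpha}$ make $2^{\Omega(n^{\alpha/2})}$ checks.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $cn\le\sqrt q\log N+\log^2N$ for some constant $c>0$. Choose $\gamma$ with $\gamma^2\le c/2$ and $\gamma\le c^2/4$. Then $\sqrt q\log N\ge cn/2$, and the bound on $q$ follows.

Take $N$ as small as permitted. In (1) and (2) we may assume that the quantity to be bounded is at most $n^2$. Then $N$ is polynomial, and that quantity is at least $q$. In (3), either $\log N>\gamma\sqrt n$ or $\log^2N\ge\gamma n^\alpha$. Since the size is polynomial, $N$ must be the number of checks.
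\end{proof}

The corollary applies to $\mathrm{Ts}_n$. By the theorem of Chv\'atal and Szemer\'edi~\cite{CS}, it also applies with high probability to random 3-CNFs of any sufficiently large constant density. Proposition~\ref{prop:upper} shows that (1) is tight for $\mathrm{Ts}_n$ up to a factor $O(\log^2n)$, and (2) up to a factor $O(\log^3n)$. It also shows that the square root in Theorem~\ref{thm:main} cannot be replaced by a smaller power.

Bound (1) is unaffected by shorter notation for lemmas or programs, as long as the notation expands to a proof of polynomial size and the same checks are made.

\section{Frames and entailments}\label{sec:frames}

A DSR proof keeps untouched clauses without mentioning them. Program logics obtain the same effect from a \emph{frame rule}~\cite{ORY}. In this section we add such a rule, and then exhibit a larger cost that it does not remove.

\subsection{A frame rule for static constraints}

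In a \emph{framed} proof, the subproof of $(\Ctx\ \varepsilon,\rho)$ receives $\Gamma@\varepsilon$ together with every static constraint of $\Gamma$ whose variables are fixed by all assignments in $\varepsilon$.

\begin{proposition}\label{prop:frame}
Framed proofs are sound and remain valid when premises are added. The formula $\mathrm{Ts}_n$ has a framed refutation of size $O(n\log^2n)$ with $O(n\log n)$ checks.
\end{proposition}
\begin{proof}
An inherited constraint $C$ entails $\varepsilon.C$, so soundness follows from necessitation. Adding premises enlarges every database, which preserves introductions and eliminations. For $\mathrm{Ts}_n$, use~\eqref{eq:trans} as in Proposition~\ref{prop:upper}, but list in the inner lemma only the $O(\log n)$ clauses of $G'$ that mention a variable of the current cycle.
\end{proof}

The gap on $\mathrm{Ts}_n$ is thus due to the absence of this rule. A checker that silently skips untouched clauses is using the rule implicitly.

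\subsection{Exponentially long derivations}

Dynamic proofs are also meant to derive one dynamic formula from another. Here the fact that introductions use only static premises has an exponential cost. For even $n\ge2$, put
\[
\lambda_i=\nabla(x_i:\langle z\mapsto\neg z\rangle\parallel\nil),\qquad\varepsilon=\lambda_1\dots\lambda_n .
\]
This program adds the parity of $x_1,\dots,x_n$ to $z$. Let $\kappa=\langle y\mapsto\top\rangle$ for a further variable $y$. Then $\varepsilon.z\models\kappa\varepsilon.z$, because $y$ is irrelevant, and $\neg z\models\varepsilon\varepsilon.\neg z$, because the two parities cancel.

The first bound below extracts a CNF interpolant from the proof. A similar extraction is used for partially ordered resolution in~\cite{SLVG}.

\begin{theorem}\label{thm:entail}
\begin{enumerate}
\item Every proof of $\{\varepsilon.z\}\vdash\{\kappa\varepsilon.z\}$, framed or not, has size at least $2^n$, regardless of its number of checks.
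\item Every unframed proof of $\{\neg z\}\vdash\{\varepsilon\varepsilon.\neg z\}$ makes at least $2^{n/2}$ checks, regardless of its size.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Consider first an unframed proof, and let $H$ be the set of facts of events with target $\nil$. By Lemma~\ref{lem:events}(3), $\varepsilon.z\models H$. By Lemmas~\ref{lem:events}(1) and~\ref{lem:local}, the residues at $\kappa$ entail $\varepsilon.z$. Every event entering $\kappa$ is an introduction at the root, so its goal is entailed by $H$. Necessitation gives $H\models\kappa\varepsilon.z$. Hence $H$ is equivalent to $z\oplus x_1\oplus\dots\oplus x_n=1$.

Set all other variables to $0$. A cube entailed by this equation is trivially true. A clause entailed by it that can still be falsified must mention all $n+1$ variables, and so excludes only one of the $2^n$ non-solutions. Thus $H$ has at least $2^n$ members, and Lemma~\ref{lem:events}(4) gives the bound.

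In a framed proof, put before each $\Ctx$ instruction with nonempty program $\delta$ a lemma that introduces $\delta.C$ for every inherited $C$. This gives an unframed proof with no additional events of target $\nil$, so the bound persists.

(2) Let $m=n/2$ and $w_i=\varepsilon\lambda_1\dots\lambda_i$, and suppose that there are fewer than $2^m$ checks. A goal whose context spans from $w_0$ to $w_m$ has at least $2^m$ paths. So every event entering $w_m$ has a source $w_i$ with $1\le i<m$.

Consider the $2^n$ assignments $J$ with $z\oplus x_1\oplus\dots\oplus x_n=1$ and all other variables $0$. Let $J_i$ result from running $\lambda_1\dots\lambda_i$ on $J$. Then $J_m$ falsifies $\lambda_{m+1}\dots\lambda_n.\neg z$. By Lemmas~\ref{lem:events}(1) and~\ref{lem:local}, it falsifies the residue of an event entering $w_m$. If that event has source $w_i$, then $J_i$ falsifies its goal. Hence $J_i$ falsifies the fact $D$ of some event with target $w_i$.

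By Lemma~\ref{lem:events}(3), $D$ holds under every assignment with $z=x_{i+1}\oplus\dots\oplus x_n$. Flipping any one of $z,x_{i+1},\dots,x_n$ in $J_i$ produces such an assignment. So $D$ is a clause that mentions all these variables, and this event accounts for at most $2^i<2^m$ of the assignments $J$. There must therefore be more than $2^m$ events. Each makes at least one check, a contradiction.
\end{proof}

Only the soundness of unit propagation was used here. Both bounds hold for any sound conflict detection procedure that respects (U1), even a complete one.

\section{Conclusion}

A dynamic proof over clauses and cubes can be viewed as a walk on its tree of contexts. To gain an exponential advantage over resolution while staying efficiently checkable, it must pass many forking items, and must carry much information past them. Theorem~\ref{thm:main} bounds the product of these two quantities from below. Consequently, on Tseitin formulas, the quadratic number of checks in the translation from DSR is optimal up to logarithmic factors among proofs of polynomial size. A frame rule for static constraints removes that overhead and keeps the calculus free of interference. Moving a dynamic constraint past an unrelated assignment can remain exponentially expensive.

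\subsection{Future work}

We do not know whether the factor $\log^2n$ in Corollary~\ref{cor:main} can be removed. Nor do our refutation bounds cover pseudo-Boolean or parity constraints, for which Lemma~\ref{lem:tree} would have to target a stronger system.

Rebola-Pardo mentions a more general rule that derives dynamic goals directly from dynamic premises. With it, the earliest false fact could be an introduction, and our search would no longer move only downwards. Whether a near-quadratic bound survives that rule is open.

For framed refutations, a superlinear bound on checks would reach much further. An extension clause is substitution-redundant upon assigning its new variable, and this touches only the clauses of its own definition. So an extended resolution refutation with $\ell$ steps has a framed translation with $O(\ell)$ checks, and such a bound would be a superlinear lower bound for extended resolution itself.

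\begin{thebibliography}{99}
\bibitem{BW} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{J. ACM} 48(2), 2001.
\bibitem{BBH} R.~E. Bryant, Z.~Battleman and M.~J.~H. Heule. Apply all, prove once: embedding parameterized lemmas in DRAT. arXiv:2611.23574, 2026.
\bibitem{Buss} S.~Buss. Some remarks on lengths of propositional proofs. \emph{Arch. Math. Logic} 34, 1995.
\bibitem{BT} S.~Buss and N.~Thapen. DRAT and propagation redundancy proofs without new variables. \emph{Log. Methods Comput. Sci.} 17(2), 2021.
\bibitem{Chi} S.~Chi. Polynomial equivalence of DRAT and deletion substitution redundancy without new variables. arXiv:2612.13640, 2026.
\bibitem{CS} V.~Chv\'atal and E.~Szemer\'edi. Many hard examples for resolution. \emph{J. ACM} 35(4), 1988.
\bibitem{Hennie} F.~C. Hennie. One-tape, off-line Turing machine computations. \emph{Inform. Control} 8(6), 1965.
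\bibitem{Kra} J.~Kraj\'\i\v cek. Lower bounds to the size of constant-depth propositional proofs. \emph{J. Symb. Logic} 59(1), 1994.
\bibitem{ORY} P.~O'Hearn, J.~Reynolds and H.~Yang. Local reasoning about programs that alter data structures. In \emph{CSL}, 2001.
\bibitem{Paterson} M.~S. Paterson. Tape bounds for time-bounded Turing machines. \emph{J. Comput. Syst. Sci.} 6(2), 1972.
\bibitem{RP23} A.~Rebola-Pardo. Even shorter proofs without new variables. In \emph{SAT}, 2023.
\bibitem{RP25} A.~Rebola-Pardo. Short proofs without interference. arXiv preprint, August 2025.
\bibitem{SLVG} S.~Singh, V.~Liew, M.~Vinyals and V.~Ganesh. Proofdoors and efficiency of CDCL solvers. arXiv:2603.26286, 2026.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.} 26(3), 1983.
\bibitem{U87} A.~Urquhart. Hard examples for resolution. \emph{J. ACM} 34(1), 1987.
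\bibitem{U99} A.~Urquhart. The symmetry rule in propositional logic. \emph{Discrete Appl. Math.} 96--97, 1999.
\bibitem{WHH} N.~Wetzler, M.~J.~H. Heule and W.~A. Hunt. DRAT-trim: efficient checking and trimming using expressive clausal proofs. In \emph{SAT}, 2014.
\bibitem{Yolcu} E.~Yolcu. Lower bounds for set-blocked clauses proofs. arXiv:2401.11266, 2024.
\bibitem{YH} E.~Yolcu and M.~J.~H. Heule. Exponential separations using guarded extension variables. arXiv:2211.12456, 2022.
\end{thebibliography}

\end{document}
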